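# Switched System Identification Under Bounded Noise: Optimal Rates From the Shape of the Noise Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharply bounded noise allows a linear system to be identified from $T$ samples at rate $1/T$ rather than $1/\sqrt T$. We determine what remains of this gain when the system switches among $k$ modes under an arbitrary, unobserved causal rule. The answer depends on the shape of the noise set. For every polytope, the minimax sample complexity of error $\epsilon$ with confidence $1-\delta$ is $\Theta(\epsilon^{-m}\ln(1/\delta))$, where the integer $m$ solves a discrete tomography problem on the faces. For infinity-norm bounds in dimension $n$, $m=\min\{n,1+\lfloor\log_2k\rfloor\}$, and we also find the exact dependence on the separation between modes. For every convex noise set, either the rate $1/T$ is attainable or nothing faster than $1/\sqrt T$ is, and we characterize which case holds. Finally, noise uniform on a ball requires polynomially many samples in $k$ at an accuracy where Gaussian noise requires exponentially many.

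## I. Introduction

Many engineered systems alternate among operating modes because of faults, contacts or changes of load, and the active mode is often not recorded. A model must then be learned from a trajectory in which the modes are mixed. When experiments are expensive, one needs to know how long that trajectory has to be.

We study the switched linear system
$$x_{t+1}=A_t^*x_t+w_t,\qquad A_t^*\in\mathcal A^*,\qquad x_0=0, \tag{1}$$
where $\mathcal A^*\subset\mathbb R^{n\times n}$ is an unknown set of at most $k$ modes and only the states are observed. For $k=1$ and Gaussian noise, least squares has the optimal rate $1/\sqrt T$ [1], [2]. For noise bounded in the infinity norm, with enough mass near the bound, set membership estimation (SME) has error $\tilde O(1/T)$ [3]. Zeng, Yu and Ozay [4] gave an $\Omega(1/T)$ lower bound and asked about other noise sets. Upper bounds for SME are also available for convex noise sets [5] and for bilinear and analytic systems [6], [7].

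Bounded noise is a standard assumption in hybrid system identification as well [8], [9]. However, finite-sample results for hidden modes, such as [10], [11], do not obtain faster rates from it. The static analogue of (1) is a finite mixture. For smooth kernels its minimax rate is $T^{-1/(4k-2)}$ [12], [13], or $T^{-1/(2k)}$ with equal weights [14]. The authors of [14] note that uniform kernels allow faster rates and leave their sharp analysis open.

This paper finds the exact minimax rate for (1) under every polytopic noise bound (Theorem 1), including the role of mode separation in the infinity-norm setting of [4] (Theorem 2). It then characterizes all convex noise sets for which the rate $1/T$ survives hidden switching (Theorem 3). The gap between bounded and Gaussian noise, which is quadratic for one mode, can be exponential in $k$ (Theorem 4). Table I compares the rates.

**Table I.** Minimax error when the modes need not be separated.

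| Noise | One mode | $k$ hidden modes |
|---|---|---|
| Gaussian | $\Theta(1/\sqrt T)$ [1], [2] | $\Omega(T^{-1/(2k)})$ for $n\ge3$ (Thm. 4) |
| Box | $\tilde\Theta(1/T)$ [3], [4] | $\Theta(T^{-1/\min\{n,1+\lfloor\log_2k\rfloor\}})$ (Thm. 2) |
| Polytope $W$ | $\Theta(1/T)$ (Thm. 1) | $\Theta(T^{-1/m_k(W)})$ (Thm. 1) |
| Smooth body | $\Theta(1/T)$ (Thm. 3) | $\Theta(1/T)$ (Thm. 3) |

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $d$ for the resulting Hausdorff distance between sets of matrices. Let $[k]=\{1,\dots,k\}$. The image of a signed measure $\zeta$ under a linear map $\Pi$ is $\Pi\zeta$, and its image under $v\mapsto sv$ is $\zeta_s$. We write $X\asymp Y$ if $X/Y$ lies between positive constants. Constants never depend on $T,\epsilon,\delta$ or the separation $\Delta$. Unless stated otherwise, they may depend on the other parameters of Section II.

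## II. Preliminaries

**Assumption 1 (Modes).** $\mathcal A^*$ belongs to the class $\Theta_\Delta$ of nonempty sets of at most $k$ matrices with norms at most $\bar a$ and pairwise distances at least $\Delta$. Here $\bar a\ge1$, and $\Delta=0$ except in Theorem 2.

**Assumption 2 (Bounded Noise).** $W$ is a known compact convex set with $0$ in its interior. The $w_t$ are i.i.d. with an unknown density $f$ that vanishes outside $W$. On $W$, it is $\Lambda$-Lipschitz and at least $1/\Lambda$, where $\Lambda\ge\operatorname{vol}W$ is fixed.

This includes the uniform density and, for large enough $\Lambda$, a truncated Gaussian.

**Assumption 3 (Causal Switching).** There is a filtration $(\mathcal F_t)$ such that $x_t$ and $A_t^*$ are $\mathcal F_t$-measurable and $w_t$ is independent of $\mathcal F_t$.

The switching may thus be random, state-dependent or adversarial, with no dwell time. A mode must appear often enough to be learned, so fix $p\in(0,1)$ and $R\ge2\max_{w\in W}|w|$. Call $t\in[T]$ *usable* if $|x_t|\le R$. Let $\mathcal G$ be the event that every mode is active at $pT$ or more usable times.

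**Definition 1 (Sample Complexity).** $T^*(\epsilon,\delta)$ is the least $T_0$ such that, for every $T\ge T_0$, some estimator $\hat{\mathcal A}$ based on $x_1,\dots,x_{T+1}$ satisfies
$$\mathbb P\big(\mathcal G\text{ and }d(\hat{\mathcal A},\mathcal A^*)>\epsilon\big)\le\delta$$
for all systems obeying Assumptions 1–3.

No excitation assumption is needed. The one-dimensional marginals of $f$ are uniformly bounded, so there is a constant $\kappa$ with
$$\mathbb P\big(|Dx_t-b|\le s\mid\mathcal F_{t-1}\big)\le\kappa s/\|D\| \tag{2}$$
for all $t\ge1$, matrices $D\ne0$, vectors $b$ and $s>0$. This is the directional smoothness used in [10].

Our rates are expressed through a notion from discrete tomography [15].

**Definition 2 (Ghost).** A *$k$-ghost* of a family of linear maps is a signed measure $\zeta=\mu-\nu\neq0$ with $\Pi\zeta=0$ for every $\Pi$ in the family. Here $\mu,\nu$ are probability measures on $\mathbb R^n$ with at most $k$ atoms each.

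## III. Main Results

In Theorems 1–3, $\delta\le1/10$ and $\epsilon$ is below a positive constant. The upper bounds hold for every $p$. The lower bounds hold for $p\le p_0(W,k)$, where $p_0>0$, and already under i.i.d. switching.

### A. Minimax Sample Complexity for Polytopes

For a face $F$ of a polytope $W$, let $\Pi_F$ be the orthogonal projection whose kernel consists of the directions parallel to $F$. Define
$$m_k(W)=\min\big\{m\ge1:\ \{\Pi_F:\operatorname{codim}F=m\}\text{ has no }k\text{-ghost}\big\}.$$
A vertex gives the identity map, so $m_k(W)\le n$.

**Theorem 1 (Polytopes).** *If $W$ is a polytope, then*
$$T^*(\epsilon,\delta)\asymp\epsilon^{-m_k(W)}\ln(1/\delta).$$

The proof is in Appendix C. A fraction of order $\epsilon^j$ of the samples falls within $\epsilon$ of a face of codimension $j$. Those samples reveal the modes only through their projection along the face. The rate is set by the first codimension at which the projections determine the modes.

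**Theorem 2 (Infinity-Norm Bound).** *If $W=[-1,1]^n$, then $m:=m_k(W)=\min\{n,1+\lfloor\log_2k\rfloor\}$. For $p\le1/(2k)$ and all $\Delta\ge0$ below a positive constant,*
$$T^*(\epsilon,\delta)\asymp\frac{\ln(1/\delta)}{\epsilon\,(\epsilon+\Delta)^{m-1}}.$$
*The lower bound holds for each admissible density with independent coordinates, even if that density is known.*

The proof is in Appendix D. The minimax error is therefore of order $\min\{T^{-1/m},\,1/(T\Delta^{m-1})\}$. Separated modes are learned at rate $1/T$ under any causal switching rule. Without separation, and for $n\geq3$, two modes reduce the rate to $T^{-1/2}$ and four reduce it to $T^{-1/3}$.

### B. When the Rate $1/T$ Survives

Let $S_W(\Omega)$ be the area of the points of $\partial W$ that have an outer unit normal in $\Omega$. A *normal $k$-ghost* is a measure $\zeta=\mu-\nu\ne0$, with $\mu,\nu$ as in Definition 2, such that $u^\top\zeta=0$ for $S_W$-almost every $u$.

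**Theorem 3 (All Convex Noise Sets).** *If $W$ has no normal $k$-ghost, then $T^*(\epsilon,\delta)\asymp\epsilon^{-1}\ln(1/\delta)$. Otherwise $T^*(\epsilon,\delta)\ge c\,\epsilon^{-2}\ln(1/\delta)$.*

The proof is in Appendix E. In particular, no convex noise set gives a rate strictly between $1/T$ and $1/\sqrt T$.

### C. Exponential Gap to Gaussian Noise

**Theorem 4 (Ball Versus Gaussian).** *Let $n\ge3$ and $k\ge2$.*

*(a) If the noise is uniform on the Euclidean unit ball, then for $\epsilon,\delta\in(0,1)$ and an absolute constant $C$,*
$$T^*(\epsilon,\delta)\le\frac{Ck\bar a}{p^4\epsilon}\Big(kn^2\ln\frac{kn\bar aR}{p}+\ln\frac1\delta\Big).$$

*(b) Let instead $w_t\sim N(0,I)$, let the switching be i.i.d. uniform, and let $\epsilon\le1/(5k)$. An estimator whose error is at most $\epsilon$ with probability $3/4$, for all sets of $k$ modes of norm at most $1/2$, needs $T\ge(4k\epsilon)^{-2k}/12$.*

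The proof is in Appendix F. For the modes and switching of part (b) and $\epsilon=1/(8k)$, Gaussian noise requires $4^k/12$ samples. With ball noise, part (a) with $p=1/(2k)$, $R=2$ and $\bar a=1$ shows that $O(k^7n^2\ln(kn))$ suffice.

## IV. Examples

**Smooth sets.** For a nonzero finitely supported $\zeta$, we have $u^\top\zeta\ne0$ for all $u$ outside finitely many hyperplanes. If $\partial W$ is $C^1$, every nonempty open set of directions has positive $S_W$-measure. Hence ellipsoids and $\ell_q$ balls with $1<q<\infty$ have rate $1/T$ for every $k$.

**Polygons.** The regular $2N$-gon has rate $1/T$ if $k<N$ and $1/\sqrt T$ otherwise. Indeed, each of the $N$ lines parallel to an edge through a positive atom of a ghost must contain a negative atom. Conversely, the vertices with alternating signs form an $N$-ghost.

**Set membership is not enough.** Take $W=[-1,1]^n$ and the modes $0$ and $\pm\frac12e_1e_1^\top$. Every possible transition is also explained by one of the two nonzero modes with noise in $W$. The set of models consistent with the data therefore never shrinks to $\mathcal A^*$. Our estimator instead compares residual counts on the two sides of $\partial W$. For fixed problem parameters, it makes $O(\ln(1/\epsilon))$ passes over the data.

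## V. Conclusion

Under hidden switching, the value of a noise bound depends on what its boundary reveals about a finite set of points. This determines the minimax rate for all polytopes, and it identifies all convex sets with rate $1/T$. The exact rate remains open for non-polytopes that have a normal ghost. Our constants are not optimized, and the computation is exponential in $kn^2$.

## References

[1] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht, "Learning without mixing," COLT, 2018.

[2] Y. Jedra, A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," IEEE CDC, 2020.

[3] Y. Li, J. Yu, L. Conger, T. Kargin, A. Wierman, "Learning the uncertainty sets of linear control systems via set membership," ICML, 2024.

[4] X. Zeng, J. Yu, N. Ozay, "System identification under bounded noise: Optimal rates beyond least squares," *IEEE Control Syst. Lett.*, 2025.

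[5] H. Xu, Y. Li, "On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets," ACC, 2025.

[6] H. Yi, C. Lu, J. Yu, "Achieving $\tilde O(1/\epsilon)$ sample complexity for bilinear systems identification under bounded noises," arXiv:2603.20819.

[7] N. Musavi, Z. Guo, G. Dullerud, Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908.

[8] A. Bemporad, A. Garulli, S. Paoletti, A. Vicino, "A bounded-error approach to piecewise affine system identification," *IEEE Trans. Autom. Control*, 2005.

[9] N. Ozay, M. Sznaier, C. Lagoa, O. Camps, "A sparsification approach to set membership identification of switched affine systems," *IEEE Trans. Autom. Control*, 2012.

[10] A. Block, M. Simchowitz, R. Tedrake, "Smoothed online learning for prediction in piecewise affine systems," arXiv:2301.11187.

[11] A. Metakalard, F. Lauer, K. Colin, M. Gilson, "Uniform error bounds for quantized dynamical models," arXiv:2602.15586.

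[12] P. Heinrich, J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, 2018.

[13] Y. Wu, P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[14] S. Hundrieser, T. Manole, D. Litskevich, A. Munk, "Local Poisson deconvolution for discrete signals," arXiv:2508.00824.

[15] A. Rényi, "On projections of probability distributions," *Acta Math. Acad. Sci. Hungar.*, 1952.

[16] A. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, 1952.

[17] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, 1983.

[18] D. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

[19] A. Wigderson, A. Yehudayoff, "Population recovery and partial identification," FOCS, 2012.

## Appendix

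### A. Total Variation Bounds

As in [4], we bound total variation one transition at a time.

**Lemma 1.** *Let $\mu,\nu$ be probability measures on $\{|v|\le1/2\}$, each with at most $k$ atoms, which are $\Delta$-separated and have weights at least $2p$. Suppose the two supports are at Hausdorff distance more than $2\epsilon$. Suppose also that an admissible $f$ satisfies $\frac12\|f*(\mu-\nu)_s\|_1\le\beta$ for all $|s|\le R$. If $\beta$ is below a constant and $\delta\le1/10$, then $T^*(\epsilon,\delta)\ge\ln(1/\delta)/(7\beta)$.*

*Proof.* Take $A_t^*=v_te_1^\top$, with $v_t$ i.i.d. from $\mu$ or from $\nu$. In both systems $|x_t|\le R$ always. Their transition laws from $x$ are $f*\mu_s$ and $f*\nu_s$, where $s=e_1^\top x$.

Let $T=\lfloor\ln(1/(5\delta))/(2\beta)\rfloor$. Coupling each transition makes the trajectories coincide with probability at least $(1-\beta)^T\ge5\delta$. The two error probabilities of any estimator thus sum to at least $5\delta$. By Hoeffding's inequality, $\mathbb P(\mathcal G^c)\le ke^{-2p^2T}\le\delta$ in each system when $\beta$ is small. So one system violates Definition 1, and $T^*\ge T+1\ge\ln(1/\delta)/(7\beta)$. $\square$

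**Lemma 2.** *Fix a finitely supported signed measure $\zeta$ on the unit ball with total mass zero. As $s\to0$, the norm $\|1_W*\zeta_s\|_1$ is*

*(a) $O(|s|)$ always;*

*(b) $O(s^2)$ if $u^\top\zeta=0$ for $S_W$-almost every $u$;*

*(c) $O(|s|^m)$ if $W$ is a polytope, $m\le n$, and $\Pi_F\zeta=0$ for all faces of codimension $m-1$.*

*Proof.* (a) The function is bounded and vanishes farther than $|s|$ from $\partial W$.

(b) Let $P$ be the orthogonal projection of $W$ along $v$, and let $\ell$ be the chord length over each point of $P$. Then
$$\Gamma(v):=\operatorname{vol}\big(W\cap(W+v)\big)=\operatorname{vol}W-|v|\operatorname{vol}P+\int_P(|v|-\ell)_+ .$$
The function $\ell$ is concave and nonnegative, with $\ell(0)\ge c>0$ uniformly in $v$. Hence $\ell\ge|v|$ on $(1-|v|/c)P$, and the last integral is $O(|v|^2)$. Cauchy's projection formula gives $|v|\operatorname{vol}P=\frac12\int|u^\top v|\,S_W(du)$. In
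$$\|1_W*\zeta_s\|_2^2=\iint\Gamma\big(s(v-v')\big)\,\zeta(dv)\,\zeta(dv'),$$
the first two terms of $\Gamma$ therefore integrate to zero, leaving $O(s^2)$. The values of $1_W*\zeta_s$ are subset sums of the weights of $\zeta$, so its $L^1$ norm is at most a constant times its squared $L^2$ norm.

(c) Write $W=\{y:a_i^\top y\le b_i\text{ for all }i\}$ with unit facet normals $a_i$. Suppose the function is nonzero at $y$. Then $a_i^\top y\le b_i+|s|$ for all $i$. With $I=\{i:a_i^\top y\ge b_i-|s|\}$, its value is
$$\zeta\{v:a_i^\top(y-sv)\le b_i\text{ for all }i\in I\}. \tag{3}$$
The point $y$ violates the linear system defining $F=\{y'\in W:a_i^\top y'=b_i,\ i\in I\}$ by at most $|s|$. For small $s$, compactness shows that $F\neq\emptyset$. The distance to a nonempty polyhedron is at most a constant times the largest constraint violation [16], so $\operatorname{dist}(y,F)=O(|s|)$.

If $\operatorname{codim}F\le m-1$, then $F$ contains a face $F'$ of codimension $m-1$. The set in (3) is then a preimage under $\Pi_{F'}$, so (3) is zero, a contradiction. Thus $y$ is within $O(|s|)$ of a face of codimension at least $m$. Such points have volume $O(|s|^m)$. $\square$

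To combine the lemmas, take a ghost $\zeta$, cancel the common mass of $\mu$ and $\nu$, and renormalize. The supports are then disjoint. Lemma 1 applies to $\zeta_{C\epsilon}$ for a large constant $C$, with uniform $f$ and with $p_0$ equal to half the smallest weight. Therefore
$$\|1_W*\zeta_s\|_1=O(|s|^m)\quad\Longrightarrow\quad T^*(\epsilon,\delta)\ge c\,\epsilon^{-m}\ln(1/\delta). \tag{4}$$
With $\zeta=\delta_0-\delta_{e_1}$, the same argument gives the case $m=1$ for every $W$.

### B. Construction of the Estimator

We use two standard bounds.

- **Freedman [18].** The average of $T$ martingale differences, bounded by $b$ and with conditional variances at most $\sigma^2$, reaches $\gamma$ in absolute value with probability at most $2\exp(-\gamma^2T/(2\sigma^2+2b\gamma/3))$.
- **Azuma–Hoeffding.** Among $T$ adapted events with conditional probabilities at most $q$, more than $(q+\gamma)T$ occur with probability at most $e^{-2\gamma^2T}$.

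**Step 1: From tests to estimators.** Consider a test between $\mathcal A$ and $\mathcal B$. It has *radius* $\rho$ and *error* $\beta$ if, whenever $\mathcal A^*$ is within $\rho$ of one of them, the probability that $\mathcal G$ holds and the other is chosen is at most $\beta$. The next lemma is a coarse-to-fine form of the Le Cam–Birgé construction [17].

**Lemma 3.** *Let $\eta\in(0,1/3]$ and $C_1\ge1$. Let $\lambda$ be positive and nondecreasing with $\lambda(2r)\ge2\lambda(r)$. Suppose any two members of $\Theta_\Delta$ at distance $r>0$ have a test with radius $\eta r$ and error $C_1e^{-T\lambda(r)}$. Then, for $\epsilon\le1$,*
$$T^*(\epsilon,\delta)\le1+\frac{kn^2\ln(55k/\eta)+\ln(2C_1/\delta)}{\lambda(\epsilon/4)}.$$

*Proof.* Let $r_j=2^{-j}\bar a$, and fix a maximal $\eta r_j$-separated set $\mathcal N_j\subset\Theta_\Delta$. Start from any member of $\Theta_\Delta$, which has error at most $2r_0$.

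At stage $j\ge1$, the candidates are the points of $\mathcal N_j$ within $5r_j$ of the current estimate. Move to a candidate that wins against every candidate at distance at least $r_j$ from it, if one exists. Stop after the first stage $J$ with $2r_J\le\epsilon$. Then $r_J>\epsilon/4$.

Fix $\mathcal A_j\in\mathcal N_j$ within $\eta r_j$ of $\mathcal A^*$. Suppose it wins against all net points that are within $9r_j$ of $\mathcal A^*$ and at least $r_j$ from $\mathcal A_j$. If the previous error is at most $2r_{j-1}$, then $\mathcal A_j$ is an eligible candidate and every eligible candidate is within $r_j$ of it. The new error is thus at most $2r_j$.

To count these opponents, cover the ball of radius $9r_j$ around each true mode by $(55/\eta)^{n^2}$ balls of radius $\eta r_j/3$. Rounding matrices to the centers sends distinct net points to distinct sets. So there are at most $N=(55k/\eta)^{kn^2}$ opponents. For $T$ at least the stated bound, the failure probability is at most
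$$NC_1\sum_{j\le J}e^{-T\lambda(r_j)}\le2NC_1e^{-T\lambda(r_J)}\le\delta.\qquad\square$$

**Step 2: From counts to tests.** List $\mathcal A=\{A_1,\dots,A_k\}$ and $\mathcal B=\{A_{k+1},\dots,A_{2k}\}$, with repetitions if needed. A family of partitions of $[2k]$ *separates* if no vector whose first $k$ entries are positive and whose last $k$ are negative sums to zero over every class of every partition.

Fix $C_0\ge1$. For a Borel function $\psi$ not depending on $f$, put $g(v)=\mathbb E\psi(v+w_0)$. We say that $\psi$ *counts* a partition $\sim$ with parameters $(\gamma,\rho,V)$, where $V\geq1$, if every admissible system satisfies the following.

(i) $|\psi|\le C_0V$, and $\mathbb E|\psi(v+w_0)|\le C_0$ for all $v$.

(ii) For some $c_f\in[1/C_0,C_0]$, all $i,l\in[2k]$, all $A$ with $\|A-A_i\|\le\rho$, and all $t\ge1$,
$$\mathbb P\Big(|x_t|\le R,\ \big|g((A-A_l)x_t)-c_f1\{i\sim l\}\big|>\gamma\ \Big|\ \mathcal F_{t-1}\Big)\le\gamma.$$

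**Lemma 4.** *There are $\gamma,c,C_1>0$, depending only on $k,p,C_0$, with the following property. If each partition in a separating family is counted with parameters $(\gamma,\rho,V)$, then there is a test with radius $\rho$ and error $C_1e^{-cT/V}$.*

*Proof.* Consider the probability vectors $\alpha$ supported on $[k]$ with $\alpha_i\ge p/k$ for $i\in[k]$. Let $P_{\mathcal A}$ be the set of their vectors of class sums, and define $P_{\mathcal B}$ likewise. These compact sets are disjoint because the family separates. There are finitely many families, so their sup-norm distance is at least some $3\theta(k,p)>0$.

Suppose $d(\mathcal A^*,\mathcal A)\le\rho$; the other case is symmetric. At each usable time, split a unit mass equally among the $i\in[k]$ with $\|A_t^*-A_i\|\le\rho$. Let $\tau T$ be the number of usable times, and let $\tau T\alpha_i$ be the total mass at $i$. On $\mathcal G$, we have $\tau\ge p$ and $\alpha_i\ge p/k$ for $i\in[k]$.

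For each class $U$ of a partition, choose $l\in U$ and use that partition's function to compute
$$Y_U=\frac1T\sum_{t\text{ usable}}\psi(x_{t+1}-A_lx_t).$$
Given $\mathcal F_t$, a summand has mean $g((A_t^*-A_l)x_t)$ and variance at most $C_0^2V$. By Freedman's inequality, $Y_U$ is within $\gamma$ of the same sum of conditional means, except with probability $2e^{-cT/V}$.

The union of the events in (ii), over $A\in\mathcal A^*$ and the relevant $i,l$, has conditional probability at most $2k^3\gamma$. This union does not depend on which mode is active at time $t$. It occurs at most $3k^3\gamma T$ times, except with probability $e^{-cT}$. Since $|g|\le C_0$, outside these exceptions
$$|Y_U-c_f\tau\alpha(U)|\le(2+6k^3C_0)\gamma .$$
Divide each $Y_U$ by the sum over the classes of its partition. This removes the unknown factor $c_f\tau\ge p/C_0$ and, for small $\gamma$, gives every $\alpha(U)$ to within $\theta$. The test chooses the nearer of $P_{\mathcal A}$ and $P_{\mathcal B}$. $\square$

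**Step 3: From projections to counts.** An orthogonal projection $\Pi$ has a *detector of order $m$* if there are $C_0$, a finite set $E\ni0$, numbers $c_f\in[1/C_0,C_0]$ and functions $\psi_h$, $0<h\le1/2$, with two properties. First, $\psi_h$ satisfies (i) with $V=h^{-m}$. Second, for each $\gamma>0$ there is $M\ge2$ such that, for all $h\le1/M$ and all admissible $f$, the mean $g_h$ satisfies
$$|\Pi v|\le h/M\Rightarrow|g_h(v)-c_f|\le\gamma,\qquad \operatorname{dist}(\Pi v,E)\ge Mh\Rightarrow|g_h(v)|\le\gamma. \tag{5}$$

We also use a pigeonhole fact, the *gap principle*. Given $N$ numbers, $r>0$ and $Q\ge3$, some $s\in\{rQ^{-1},\dots,rQ^{-N-1}\}$ has none of the numbers in $(s,Qs)$.

**Lemma 5.** *Suppose finitely many projections $\Pi_j$ have detectors of order $m$, and their family has no $k$-ghost. Then there are constants $\eta,c,C_1$ such that any $\mathcal A,\mathcal B\in\Theta_0$ at distance $r>0$ have a test with radius $\eta r$ and error $C_1e^{-cTr^m}$.*

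*Proof.* Take a common $C_0$, then $\gamma$ from Lemma 4, then a common $M$ in (5), and finally a large constant $Q$. Apply the gap principle to the numbers $\|\Pi_j(A_i-A_l)\|$. For each $j$, the relation $\|\Pi_j(A_i-A_l)\|\le s$ is then an equivalence relation $\sim_j$.

These partitions separate. The linear map $(A_i)_i\mapsto(\Pi_j(A_i-A_l))_{j,\,i\sim_jl}$ is bounded below on the orthogonal complement of its kernel, and only finitely many such maps can occur. Hence, for a constant $H$ independent of $Q$, there are matrices $A_i'$ with
$$\|A_i'-A_i\|\le Hs,\qquad \Pi_jA_i'=\Pi_jA_l'\ \text{ whenever }i\sim_jl .$$
For $Q>2H$, the sets $\{A_i'\}_{i\le k}$ and $\{A_i'\}_{i>k}$ differ. Choose $x$ so that distinct $A_i'$ give distinct $A_i'x$. If a vector $(\zeta_i)$ violated separation, a multiple of $\sum_i\zeta_i\delta_{A_i'x}$ would be a $k$-ghost.

Next, set $h=2MRs$. Since $s\le2\bar a/Q$, we have $h\le1/M$ for large $Q$. Let $\|A-A_i\|\le s$ and $D=\Pi_j(A-A_l)$. If $i\sim_jl$ and $|x_t|\le R$, then $|Dx_t|\le h/M$. If $i\not\sim_jl$, then $\|D\|\ge(Q-1)s$, and (2) gives
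$$\mathbb P\big(\operatorname{dist}(Dx_t,E)<Mh\mid\mathcal F_{t-1}\big)\le\frac{2\kappa|E|M^2R}{Q-1}\le\gamma$$
for large $Q$. So each partition is counted with parameters $(\gamma,s,h^{-m})$. Since $s\asymp r$, Lemma 4 completes the proof. $\square$

**Verifying (5).** In Lemmas 6 and 7, $\psi_h(y)$ depends only on $\Pi y$ and vanishes unless $\Pi y$ lies in a fixed bounded set. Also, $c_f$ is continuous in $f$, and the admissible densities form a compact subset of $C(W)$. It therefore suffices to consider sequences with $h\to0$, $f\to f_\infty$ uniformly on $W$, and $v=\Pi v\to v_\infty$. Along a subsequence, we must show:

- *Near case:* if $|v|/h\to0$, then $g_h(v)\to c_{f_\infty}$.
- *Far case:* if $\operatorname{dist}(v,E)/h\to\infty$, then $g_h(v)\to0$.

### C. Proof of Theorem 1

Let $m=m_k(W)$. If $m\ge2$, the faces of codimension $m-1$ have a $k$-ghost, so Lemma 2(c) and (4) give the lower bound. The case $m=1$ was noted after (4). The upper bound follows from Lemmas 3 and 5 and the next result.

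**Lemma 6.** *If $F$ is a face of codimension $m$, then $\Pi=\Pi_F$ has a detector of order $m$.*

*Proof.* Write $W=\{y:a_i^\top y\le b_i\text{ for all }i\}$ as before. Let $L$ be the range of $\Pi$, and let $z_F$ be the point $\Pi F$. The cone
$$K=\{\xi\in L:a_i^\top\xi\le0\text{ for all facets containing }F\}$$
is pointed and has interior in $L$.

Let $\mathcal D$ be the product of the directional derivatives along all nonzero projections of edges of $W$. Choose a linear functional $\ell$ that is positive on $K\setminus\{0\}$ and nonzero on these directions. Then $\int_K\mathcal De^{-\ell}\ne0$. Cutting off $e^{-\ell}$ smoothly at a large radius and normalizing gives $\Phi\in C_c^\infty(L)$ such that $\Psi=\mathcal D\Phi$ has $\int_K\Psi=1$. Moreover,
$$\int_P\Psi=0\quad\text{if $P$ is invariant along a nonzero projected edge direction.} \tag{6}$$

Put $\psi_h(y)=h^{-m}\Psi((\Pi y-z_F)/h)$ and $E=\{z_F-\Pi y:y\text{ a vertex of }W\}$. For $v\in L$ and $z=z_F-v$,
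$$g_h(v)=\int_{L^\perp}\int_L\Psi(\xi)f(z+h\xi+q)\,d\xi\,dq .$$
Here $f$ is bounded, and only a bounded set of $q$ contributes. This gives (i) and permits dominated convergence.

Let $z\to z_\infty$. Pass to a subsequence on which $\beta_i=\lim(b_i-a_i^\top z)/h\in[-\infty,\infty]$ exists for each $a_i\in L$. For almost every $q$, the point $y=z_\infty+q$ lies on no facet hyperplane with $a_i\notin L$. Fix such a $q$. If $y\notin W$, the inner integral is eventually zero. If $y\in W$, it tends to
$$f_\infty(y)\int_P\Psi,\qquad P=\{\xi\in L:a_i^\top\xi\le\beta_i\text{ for all }a_i\in L\}.$$

*Near case.* Here $P=K$, and $y\in W$ exactly when $y\in F$. The claim holds with $c_f=\int_Ff$, read as the value of $f$ if $F$ is a vertex.

*Far case.* Let $y\in W$. If some $\beta_i=-\infty$, then $P$ is empty. Otherwise let $I=\{i:\beta_i\text{ is finite}\}$. Let $F'$ be the face of $W$ on which the constraints in $I$ are equalities. It contains $y$.

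Suppose $\Pi F'$ is a single point. Then $z_\infty$ is the projection of a vertex, so $|z-z_\infty|/h\to\infty$. Let $e\in L$ be a limit point of $(z-z_\infty)/|z-z_\infty|$. Each constraint active at $y$ has $a_i\in L$ and $a_i^\top(z-z_\infty)/h\to-\beta_i<\infty$. Hence $a_i^\top e\le0$, with equality for $i\in I$. So $y+te\in F'$ for small $t>0$, a contradiction.

Thus $F'$ has an edge with nonzero projection. That projection is orthogonal to every $a_i$ with $i\in I$, so $\int_P\Psi=0$ by (6). $\square$

### D. Proof of Theorem 2

Put $m=\min\{n,1+\lfloor\log_2k\rfloor\}$.

**Step 1: The index.** The faces of codimension $j$ give the projections onto $j$ coordinates. We use a counting fact familiar from population recovery [19]:

$(*)$ *A nonzero finitely supported signed measure whose $j$-coordinate marginals all vanish has at least $2^{j+1}$ atoms.*

For $j=0$ the total mass is zero, so there are at least two atoms. For $j\ge1$, choose a coordinate in which two atoms differ. The two corresponding slices are nonzero and have vanishing $(j-1)$-coordinate marginals, so induction applies.

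Since $m=n$ or $2^{m+1}>2k$, the faces of codimension $m$ have no $k$-ghost. On the other hand, for any positive $d_1,\dots,d_m$, the convolution
$$\zeta=2^{1-m}(\delta_0-\delta_{d_1e_1})*\dots*(\delta_0-\delta_{d_me_m})$$
has $2^{m-1}\le k$ atoms of each sign and vanishing $(m-1)$-coordinate marginals. So $m_k(W)=m$.

**Step 2: Lower bound.** Take $d_1=3\epsilon$ and $d_j=3\epsilon+\Delta$ for $j\ge2$. Atoms of equal sign differ in at least two coordinates, so they are $\Delta$-separated. The positive and negative supports are at Hausdorff distance $3\epsilon$, and all weights are at least $1/k\ge2p$. For an admissible product density with marginals $f_j$, and for $|s|\le R$,
$$\|f*\zeta_s\|_1=2^{1-m}\prod_{j\le m}\|f_j-f_j(\cdot-sd_j)\|_1\le C\epsilon(\epsilon+\Delta)^{m-1}.$$
Lemma 1 gives the bound.

**Step 3: Partitions at two scales.** By Lemma 3, it suffices to construct tests with $\lambda(r)=c\,r(r+\Delta)^{m-1}$. Let $Q$ be a large constant, $N=4nk^2$, and $c_1=Q^{-N-1}/\sqrt n$. Lemmas 5 and 6 handle $r\ge c_1\Delta$, so assume $d(\mathcal A,\mathcal B)=r<c_1\Delta$.

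Each matrix in either set has a unique partner within $r$ in the other. List them so that $A_{k+i}$ is the partner of $A_i$ and $\|A_1-A_{k+1}\|=r$. Choose a row $b$ in which $A_1$ and $A_{k+1}$ differ by at least $r/\sqrt n$.

Apply the gap principle to the distances between corresponding rows, starting once from $\Delta/\sqrt n$ and once from $r/\sqrt n$. This gives scales $s\asymp\Delta$ and $s'\asymp r$ with
$$s'<r/\sqrt n,\qquad r\le s<\Delta/\sqrt n .$$
In each row, label the indices by their class under "distance at most $s$." Two indices have the same labels in all rows exactly when their matrices are equal or are partners. So there are at most $k$ label vectors.

For each set $S$ of $m-1$ rows other than $b$, let $i\sim_Sl$ mean that the labels agree on $S$ and the $b$th rows are within $s'$. Suppose a vector violates separation for this family. Restrict it to the indices whose $b$th row is within $s'$ of that of $A_1$. These indices share their label in row $b$, and they exclude all copies of $A_{k+1}$.

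Map the restricted vector to a signed measure on the labels of the other $n-1$ rows. This measure has at most $k$ atoms, positive mass at the label of index $1$, and vanishing $(m-1)$-coordinate marginals. That is impossible if $m=n$. Otherwise $2^m>k$, and it contradicts $(*)$. So the family separates.

**Step 4: Counting.** Let $\chi(\xi)=-\operatorname{sign}(\xi)1\{|\xi|\le1\}$. Set $h_a=2MRs$ for $a\in S$, set $h_b=2MRs'$, and let
$$\psi(y)=\prod_{a\in S\cup\{b\}}h_a^{-1}\chi\big((y_a-1)/h_a\big).$$
The marginal $\bar f$ of $f$ on these coordinates is Lipschitz and bounded above and below on its cube, and
$$g(v)=\int\prod_a\chi(\xi_a)\;\bar f\big((1-v_a+h_a\xi_a)_a\big)\,d\xi .$$
Thus (i) holds with $V=\prod_ah_a^{-1}$ and with $C_0$ independent of $M$ and $Q$.

Suppose all $h_a\le1/M$. If all $|v_a|\le h_a/M$, then $g(v)=\bar f(1,\dots,1)+O(1/M)$. If some $v_a$ is farther than $h_a$ from $\{0,2\}$, the integral over $\xi_a$ crosses no jump, so $g(v)=O(1/M)$.

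Let $\|A-A_i\|\le s'$ and $v=(A-A_l)x_t$. If $i\sim_Sl$ and $|x_t|\le R$, the first case holds. If $i\not\sim_Sl$, some row $a\in S\cup\{b\}$ of $A-A_l$ has norm at least $(Q-1)h_a/(2MR)$. By (2), the second case then fails with conditional probability at most $4\kappa MR/(Q-1)$.

Choosing $M$ large and then $Q$ large gives $h_a\le1/M$ and (ii) with $\rho=s'$. Since $1/V\asymp r\Delta^{m-1}$, Lemma 4 provides the required test. $\square$

### E. Proof of Theorem 3

Both lower bounds follow from Lemma 2(a,b) and (4).

Call a subspace $L$ *charged* if some Borel set $\Omega$ of unit vectors in $L$ has $S_W(\Omega)>0$ and $S_W(\Omega\cap L')=0$ for every proper subspace $L'\subset L$.

**Lemma 7.** *The projection $\Pi$ onto a charged subspace $L$ has a detector of order $1$.*

*Proof.* We use two standard facts. Almost every boundary point of a convex body has a unique normal. Two Lipschitz hypersurfaces have the same tangent hyperplane at almost every common point.

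Let $K=\Pi W$ and $W_z=\{q\in L^\perp:z+q\in W\}$. If $\dim L\ge2$, put $E=\{0\}$. If $\dim L=1$, take $\Omega$ to be a single normal. Let $z_+$ be the corresponding endpoint of $K$ and $z_-$ the other, and put $E=\{0,z_+-z_-\}$.

Let $X$ be the set of $z\in\partial K$ that have a unique outer unit normal $u(z)$ in $L$, with $u(z)\in\Omega$ and $\operatorname{vol}W_z>0$. In dimension zero, volume means counting measure. For Borel $\Omega'\subset\Omega$,
$$S_W(\Omega')=\int_{\{z\in X:\,u(z)\in\Omega'\}}\operatorname{vol}W_z\,dz .$$
So $X$ has positive measure, and
$$\{z\in X:u(z)\in L'\}\text{ is null for every proper subspace }L'\subset L. \tag{7}$$

Define $\psi_h(y)=-\operatorname{sign}(s)/h$ if $\Pi y=(1+hs)z$ with $z\in X$ and $|s|\le1$, and $\psi_h(y)=0$ otherwise. For $v\in L$, polar coordinates give
$$g_h(v)=\int_X\int_{L^\perp}z^\top u(z)\int_{-1}^1-\operatorname{sign}(s)\,f(z+q-v+hsz)\,(1+hs)^{\dim L-1}\,ds\,dq\,dz .$$
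Condition (i) and dominated convergence follow as in Lemma 6. The inner integral tends to zero whenever the segment $\sigma=\{z+q-v+hsz:|s|\le1\}$ eventually misses $\partial W$.

*Near case.* For almost every $(z,q)$, the point $z+q$ is either outside $W$ or a boundary point with unique normal $u(z)$. In the latter case, since $z^\top u(z)>0$, the point $z+q+h(sz+o(1))$ is eventually inside $W$ for $s<0$ and outside for $s>0$. The claim holds with
$$c_f=\int_X\int_{W_z}z^\top u(z)f(z+q)\,dq\,dz .$$

*Far case with $v_\infty\in E$.* Put $y=z+q-v_\infty$, and pass to a subsequence with $(v-v_\infty)/|v-v_\infty|\to e$. For almost every $(z,q)$, either $y\notin W$, or $y\in\partial W$ has unique normal $\pm u(z)$ and, by (7), $u(z)^\top e\ne0$. The points of $\sigma$ have the form $y-|v-v_\infty|(e+o(1))$, so they eventually miss $\partial W$.

*Far case with $v_\infty\notin E$.* It suffices to show that $y=z+q-v_\infty$ lies on $\partial W$ only for a null set of pairs $(z,q)$. At almost every such pair, $W$ has outer normal $u(z)$ or $-u(z)$ at $y$.

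If the normal is $u(z)$, then $u(z)^\top y=u(z)^\top z$. Hence $u(z)\perp v_\infty$, and these pairs are null by (7).

If the normal is $-u(z)$, the hyperplane through $z+q$ with normal $u(z)$ separates $K+L^\perp$ from $W+v_\infty$. For $\dim L=1$ this forces $v_\infty=z_+-z_-$, which is excluded. For $\dim L\ge2$, the hyperplane of one such pair contains the whole intersection of the two sets. All these pairs then share one normal $u(z)$, and they are null by (7). $\square$

Now suppose $W$ has no normal $k$-ghost. For any $\zeta=\mu-\nu\ne0$ with at most $k$ atoms in each of $\mu,\nu$, the set $\Omega_0=\{u:u^\top\zeta\ne0\}$ has positive $S_W$-measure. A subspace $L$ of least dimension with $S_W(\Omega_0\cap L)>0$ is charged, and the projection of $\zeta$ onto it is nonzero. So the projections onto charged subspaces have no $k$-ghost.

For one projection $\Pi$, consider the lists of $2k$ atoms and $2k$ weights with $\Pi\zeta=0$. They form a finite union of linear subspaces, one for each partition of $[2k]$, and hence an algebraic set. By Hilbert's basis theorem, the intersection of these sets over all charged subspaces equals a finite subintersection. Finitely many charged projections therefore have no $k$-ghost. Lemmas 7, 5 and 3 give the upper bound. $\square$

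### F. Proof of Theorem 4

**Part (a).** For $n\ge3$, a coordinate of a uniform point in the unit ball or on the unit sphere has density at most $\sqrt n/2$. In particular, (2) holds with $\kappa=\sqrt n$. For $h\le1/(2n)$, let
$$\psi(y)=-\frac{\operatorname{sign}(|y|-1)}{nh|y|^{n-1}}\,1\big\{\big||y|-1\big|\le h\big\}.$$
Then $|\psi|\le2/(nh)$ and $\mathbb E|\psi(v+w_0)|\le2$. With $z$ uniform on the sphere,
$$g(v)=\mathbb E_z\int_{-1}^1-\operatorname{sign}(s)\,1\{|(1+hs)z-v|\le1\}\,ds .$$

For $|v|\le1$, each ray from $0$ meets $W+v$ in an initial segment. Hence $g(v)\ge0$ for $|v|\le1$, and $g(v)\ge1/2$ for $|v|\le h/2$. The inner integral vanishes unless $\big||z-v|-1\big|\le h$, which forces $\big|2z^\top v-|v|^2\big|\le3h$. So
$$|g(v)|\le\min\{1,\ 3\sqrt n\,h/(2|v|)\}.$$

Let $d(\mathcal A,\mathcal B)=r\le2\bar a$. By symmetry, assume some $A\in\mathcal A$ is at distance $r$ from $\mathcal B$. Put
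$$h=\frac{p^2r}{1536\,kn\bar a},\qquad b=\frac{pr}{64k\sqrt n},\qquad\rho=\frac h{2R}.$$
The test chooses $\mathcal A$ when $T^{-1}\sum_{t\text{ usable}}\psi(x_{t+1}-Ax_t)\ge p/4$. Let $\bar g$ denote this statistic with each summand replaced by its conditional mean.

If $d(\mathcal A^*,\mathcal A)\le\rho$ and $\mathcal G$ holds, then $\bar g\ge p/2-\frac32\sqrt n\,h\ge3p/8$.

If $d(\mathcal A^*,\mathcal B)\le\rho$, every true mode $A'$ has $\|A'-A\|\ge r/2$. By (2), the event that $|(A'-A)x_t|\le b$ for some true mode has conditional probability at most $p/32$. It occurs at most $pT/16$ times, except with probability $e^{-cp^2T}$. At all other times the conditional mean is at most $3\sqrt n\,h/(2b)\le p/16$. So $\bar g\le p/8$.

By Freedman's inequality, a deviation of $p/8$ from $\bar g$ has probability at most $2e^{-cp^2nhT}$, with $c$ absolute. Apply Lemma 3 with $C_1=3$, $\eta=p^2/(3072\,kn\bar aR)$ and $\lambda(r)=c\,p^4r/(k\bar a)$.

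**Part (b).** We use moment matching, as in [12]–[14]. Let $\mu$ be uniform on the vertices of a regular $k$-gon in the unit circle of $\operatorname{span}(e_1,e_2)$, and let $\nu$ be its rotation by $\pi/k$. Both have mean zero, and their moments of degree below $k$ agree.

Take the modes $s\,ve_3^\top$, with $s=2k\epsilon\le0.4$ and $v$ drawn from $\mu$ or from $\nu$. The two mode sets are at distance $2s\sin(\pi/(2k))\ge4\epsilon$. In both systems $Z=e_3^\top x_t$ is standard normal for $t\ge1$.

Let $\varphi$ be the standard Gaussian density, $\zeta=\mu-\nu$ and $a=sZ$. Jensen's inequality gives $\varphi*\nu_a\ge e^{-a^2/2}\varphi$. Hence
$$\chi^2(\varphi*\mu_a\,\|\,\varphi*\nu_a)\le e^{a^2/2}\iint e^{a^2v^\top v'}\zeta(dv)\,\zeta(dv')\le\frac{4a^{2k}e^{3a^2/2}}{k!},$$
because the Taylor terms of degree below $k$ vanish.

We have $s^2\le1/6$ and $\mathbb E[Z^{2k}e^{Z^2/4}]\le\sqrt2\,4^kk!$. By the chain rule and $\mathrm{KL}\le\chi^2$, the KL divergence between the two trajectory laws is at most $6T(2s)^{2k}$. A successful estimator forces their total variation distance to be at least $1/2$. Pinsker's inequality then gives $6T(4k\epsilon)^{2k}\ge1/2$. $\square$
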